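# ON THE UNIQUENESS OF SOLUTIONS IN A TIME OPTIMAL PROBLEM: A MEDIUM IN WHICH NO RAY IS UNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Fermat's principle in $\mathbb R^N$, $N\ge2$, as a minimum time problem. We construct a refractive index, of class $C^{1,\alpha}$ for every $\alpha<1/2$ and arbitrarily close to a constant, for which any two distinct points are joined by continuum many minimum time solutions. For $N\le4$ the exponent $1/2$ cannot be raised. Indeed, if the index is of class $C^{1,\alpha}$ with $\alpha>\max\{1/2,1-2/N\}$, the proportion of pairs in a ball that are joined by exactly one solution tends to one as the ball shrinks.

*Mathematics Subject Classification.* 49K40, 49J21, 53C22.
*Key words and phrases.* Time optimal, Fermat's principle, uniqueness, Hölder metrics.

## 1. Introduction

In 1951, Hartman and Wintner [9] found Riemannian metrics of class $C^{1,\alpha}$, $\alpha<1$, for which nearby points of one special curve are joined by two shortest paths. For $C^{1,1}$ metrics, nearby points are joined by exactly one (see [11]; the recent paper [6] gives another pathology below $C^{1,1}$, at a prescribed point). In [4], Cellina, Monti and Spadoni study minimum time problems with strictly convex velocity sets, Fermat's principle among them. They show that the derivatives of a minimizing sequence converge strongly to the derivative of the optimal solution. To pass from a subsequence to the whole sequence, their proof takes this solution to be unique, which their hypotheses do not guarantee. One would expect a merely exceptional set of targets to be affected. We ask whether it can be *all* of them.

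This Note shows that it can, in an isotropic medium that is almost homogeneous. In dimensions two, three and four we also find the Hölder exponent above which it becomes impossible.

Banaji [2] calls a metric space *multigeodesic* when no two distinct points are joined by a unique shortest path. His examples include $L^1$ and Laakso's graph [10], and he proves that no finite dimensional normed space is multigeodesic. Theorem 1 gives a conformally flat Riemannian example. We know of no earlier Riemannian example, even with a merely continuous metric.

Champagnat and Jabin [5] constructed a unique flow for Newton's equation with force in $H^{3/4}\cap L^\infty$, and showed that their stability estimate needs half a derivative. Theorem 2 uses their idea of averaging the force along trajectories. Its conclusion is of a different kind, since a well behaved extremal need not be minimizing.

The construction forces all minimizers into a countable family of copies of a Laakso-type graph. The pinning in Lemma 1 is a variant of the anti-integrable limit of [1]. The merging of minimizers that results is familiar for random metrics [8]. The induction in Lemma 6 is modelled on [7].

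## 2. Main results

An *index* is a function $n\in C^1(\mathbb R^N)$, bounded together with its gradient, with $\inf n>0$. Hölder norms are taken over the whole space unless a domain is indicated. Fermat's principle is the minimum time problem for
$$x'(t)\in F(x(t)),\qquad F(x)=\{\xi:|\xi|=1/n(x)\}.\tag{1}$$
This map satisfies the hypotheses of [4]. The time spent on a curve $\gamma$ is $T_n(\gamma)=\int_\gamma n\,|dx|$. A *ray* is an arc, with distinct endpoints, that minimizes $T_n$ among the curves with those endpoints. Rays exist, are of class $C^2$, and have curvature at most $|\nabla n|/n$ (see [11, §2.1]). Subarcs of rays are rays.

**Theorem 1.** *Let $N\ge2$, $0<\alpha<1/2$ and $\eta>0$, and let $n_0$ be an index of class $C^{1,1/2}$, for instance a constant. There is an index $n$, of class $C^{1,\beta}$ for every $\beta<1/2$, such that $\|n-n_0\|_{C^{1,\alpha}}<\eta$ and any two distinct points of $\mathbb R^N$ are joined by continuum many rays.*

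In this medium, for every nonempty closed target and every initial point outside it, (1) has a minimizing sequence whose derivatives do not converge in $L^1$. It is enough to alternate two optimal solutions.

**Theorem 2.** *Let $N\ge2$, and let $n$ be an index of class $C^{1,\alpha}$ with $\max\{1/2,1-2/N\}<\alpha<1$. For every $x_0$, the proportion (in Lebesgue measure) of the pairs in $B(x_0,\varrho)\times B(x_0,\varrho)$ that are joined by exactly one ray tends to $1$ as $\varrho\to0$.*

Exceptional pairs do occur in Theorem 2, as the following variant of the example in [9] shows.

**Example.** In the plane, let $n(s,y)$ be even in $y$ and equal to $1-|y|^{1+\alpha}$ for small $|y|$. Take two points of the axis $y=0$ at distance $L$. A tent of small height $h$ joins them in time at most
$$L\,(1+2h^2/L^2)\,\big(1-h^{1+\alpha}/(2+\alpha)\big)<L.$$
So a ray between them leaves the axis, and its mirror image is a second ray.

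We write $d=N-1$, $x=(s,y)\in\mathbb R\times\mathbb R^d$ and $\Phi(v)=\sqrt{1+|v|^2}$. The graph of $y(\cdot)$ takes time $\int n(s,y)\Phi(y')\,ds$. The letter $C$ denotes constants independent of the small parameters in use.

For an integer $m\ge8$, let $Z=[-m,m]\times\{|y|\le4\}$. A *crossing* is a curve from $\{s=-m,|y|\le1\}$ to $\{s=m,|y|\le1\}$ that minimizes the time among the curves in $Z$ with the same ends. If $\|n-1\|_{C^1(Z)}$ is small, every crossing is the graph of a $C^2$ function with $|y|\le2$ and $|y'|\le1/4$. To see this, extend $n$ to $\mathbb R^N$: the rays with such ends are almost straight, so they lie in $Z$ and are the crossings.

We shall also use an elementary fact.

**(H)** Let $\rho\ge0$ be bounded and Lipschitz, and let $\sigma\in\{3/4,3/2\}$. Suppose $f$ vanishes on $\{\rho=0\}$, is smooth elsewhere, and satisfies $|\nabla^jf|\le A\rho^{\sigma-j}$ for $j\le2$. Then the Hölder norm of order $\sigma$ of $f$ is at most $CA$.

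This is checked by treating separately the pairs $x,\bar x$ with $|x-\bar x|$ small or not small compared with $\rho(x)$.

Theorem 1 rests on five lemmas. The first is the source of the exponent $1/2$.

**Lemma 1.** *Let $\alpha<1/2$ and $A>0$. There are $m$ and $C$ such that, for all small $w>0$, there is a smooth function $V$ with the following properties. It is supported in the interior of $Z\cap\{|s|\ge3/4\}$, and $\|V\|_{C^{1,\alpha}}\to0$ as $w\to0$. On $[-1/2,1/2]$, every crossing for $1+V$ is within $w^A$ of one of at most $Cw^{-2d}$ affine functions $\ell_i$, which satisfy $|\ell_i|\le2$ and $|\ell_i'|\le1/4$ there.*

*Proof.* Fix $0<\kappa\le1/8$ with $3\kappa<1/2-\alpha$, and $m\ge8$ with $\kappa(m-1)/2\ge A$. Put $\Lambda=w^{-\kappa}$ and $h=\Lambda^{-4}$. Let $\chi\in C_c^\infty(-1,1)$ equal $1$ on $[-1/2,1/2]$, and let $\chi_1\in C_c^\infty(|y|<4)$ equal $1$ for $|y|\le3$. Set
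$$k(s)=\frac{\chi(s/h)\,e^{is^2/2hw}}{\sqrt{2\pi ihw}},\qquad V=-w^2\Lambda\,\chi_1(y)\sum_{0<|j|<m}\sum_{l=1}^d\operatorname{Re}\big(k(s-j)e^{iy_l/w}\big).$$
Then $|\nabla^pV|\le Cw^{3/2-3\kappa-p}$ for $p\le2$, so $\|V\|_{C^{1,\alpha}}\to0$.

For real $|\theta|\le1/4$, stationary phase gives $\int ke^{i\theta s/w}ds=e^{-i\theta^2h/2w}+O(w/h)$. By van der Corput's lemma, the integrals of $ke^{i\theta s/w}$ over intervals are uniformly bounded. Integrating by parts against $f-f(0)$, we get
$$\Big|\int ke^{i\theta s/w}f\,ds-e^{-i\theta^2h/2w}f(0)\Big|\le C\Lambda^{-2}\|f\|_{H^1(-1/2,1/2)}.\tag{2}$$

Let $y$ be a crossing. Choose an affine $\ell$ whose values at $\pm m$ lie in $w\mathbb Z^d$, within $Cw$ of those of $y$. Call $\theta$ its slope, and write $y=\ell+w\zeta$. Replacing $V\Phi(y')$ by $V\Phi(\theta)$ changes $w^{-2}T$ by $O(\Lambda^{-1}\|\zeta'\|_2)$. Hence (2) gives
$$w^{-2}T=\text{const}+Q(\zeta)+\Lambda\Phi(\theta)\sum_{j,l}\big(1-\cos(\zeta_l(j)+\varphi_{jl})\big)+O\big(\Lambda^{-1}(1+\|\zeta'\|_2)\big).$$
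Here $Q(\zeta)$ is comparable to $\|\zeta'\|_2^2$, the phases $\varphi_{jl}$ depend only on $\ell$ and $w$, and the constant depends on $\zeta$ only through $\zeta(\pm m)$.

The same formula holds for a bounded piecewise affine competitor that makes the sum vanish. Comparing the two, we find that $\|\zeta\|_{H^1}\le C$ and that each $\zeta_l(j)+\varphi_{jl}$ is within $C\Lambda^{-1/2}$ of a multiple of $2\pi$. Call *type* of $y$ the function $\ell$ together with these multiples. There are at most $Cw^{-2d}$ types.

Let $\ell+w\zeta$ and $\ell+w(\zeta+z)$ be crossings of the same type, and put $I_p=[-p,p]$. Let $1\le p\le m-1$ be an integer, and let $\psi$ be Lipschitz and supported in $I_{p+1/2}$. Subtract the two Euler equations, writing the difference as the average of the second variation along the segment between the crossings. This gives
$$\Big|\int Bz'\cdot\psi'+\Lambda\sum_{j,l}c_{jl}z_l(j)\psi_l(j)\Big|\le C\Lambda^{-1}\|z\|_{H^1(I_{p+1})}\|\psi\|_{H^1},\tag{3}$$
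where $B(s)$ is bounded and uniformly positive definite, and $1/2\le c_{jl}\le2$. Indeed, the sum comes from the term $\Phi(\theta)V_{yy}[z,\psi]$, by (2) applied to $f=e^{i(\zeta_l+\tau z_l)}z_l\psi_l$, $0\le\tau\le1$. The terms with $V_y$, and with $V_{yy}(\Phi(y')-\Phi(\theta))$, carry a factor $w^{1/2-3\kappa}\le\Lambda^{-1}$.

Put $e_p=\|z\|^2_{H^1(I_p)}$. First take for $\psi$ the product of $z$ with a nonnegative cutoff equal to $1$ on $I_p$. We obtain
$$\sum_{0<|j|\le p}|z(j)|^2\le C\Lambda^{-1}e_{p+1}.$$
So the piecewise affine interpolant $\Pi z$ of $z$ at these points satisfies $\|\Pi z\|^2_{H^1(I_p)}\le C\Lambda^{-1}e_{p+1}$. Next take $\psi=z-\Pi z$ on $I_p$, and $\psi=0$ elsewhere. The sum in (3) vanishes, and Poincaré's inequality gives $\|\psi\|_{H^1}^2\le C\Lambda^{-1}e_{p+1}$.

Thus $e_p\le C\Lambda^{-1}e_{p+1}$, and so $e_1\le C\Lambda^{1-m}$. Crossings of the same type are therefore within $w^A$ of each other on $I_1$. They are affine on $I_{1/2}$, where $V=0$. Take one of each type. □

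Call a compact set $\Sigma$ *branched for $n$* if every rectifiable arc in $\Sigma$ has a subarc whose ends are joined, within $\Sigma$, by continuum many arcs taking no more time than that subarc. This depends only on the restriction of $n$ to $\Sigma$. If a ray has a subarc in a branched set, then its ends are joined by continuum many rays.

**Lemma 2.** *Let $L$ be a segment with unit direction $e$, let $\varepsilon>0$, and let $U$ be the $\varepsilon$-neighbourhood of $L$. There are a compact set $\Sigma$ with $L\subset\Sigma\subset U$ and a function $u\in C^1(\mathbb R^N)$, equal to $e\cdot x$ outside $U$, such that:*

* *$\|\nabla u-e\|_{C^{0,3/4}}+\big\||\nabla u|-1\big\|_{C^{1,1/2}}\le\varepsilon$;*
* *$\Sigma$ is a union of integral curves of $\nabla u$ joining the ends of $L$, all of which pass through a fixed $\varepsilon$-dense subset of $L$;*
* *$\Sigma$ is branched for $|\nabla u|$.*

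*Proof.* We first insert one loop. Let $u$ be smooth, with $\nabla u\neq0$, near a compact arc of an integral curve. Near the arc use coordinates $t=u$ and $y\in\mathbb R^d$, with $y$ constant on integral curves, so that the arc is $\{a\le t\le b,\ y=0\}$. Put $G_{kl}=\nabla y_k\cdot\nabla y_l/|\nabla u|^2$. For any $S(t,y)$,
$$|\nabla(u+S)|^2=|\nabla u|^2\big((1+S_t)^2+GS_y\cdot S_y\big),$$
and the integral curves of $\nabla(u+S)$ solve $dy/dt=GS_y/(1+S_t)$.

Let $\rho(t)=h(t-a)^4(b-t)^4$ on $(a,b)$, with $h$ small. With $\chi$ as in Lemma 1, set
$$S=\tfrac12\rho\rho'\,\chi(|z|)\,G(t,0)^{-1}z\cdot z,\qquad z=y/\rho,$$
and set $S=0$ for $t\notin(a,b)$. This function is smooth except at the two ends of the arc, and $\nabla S=0$ on $\{y=0\}$.

Let $\tau=\operatorname{dist}(t,\{a,b\})$. Then $|S_y|\le C\rho/\tau\le Ch^{1/4}\rho^{3/4}$ and $|S_t|\le C\rho^2/\tau^2\le Ch^{1/2}\rho^{3/2}$. Each further derivative costs at most a factor $C/\rho$. By (H), passing from $u$ to $u+S$ changes $\nabla u$ by $O(h^{1/4})$ in $C^{0,3/4}$, and $|\nabla u|$ by $O(h^{1/2})$ in $C^{1,1/2}$.

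For $|z|\le1/2$, the equation of the integral curves gives
$$|dz/dt|\le C|\rho'|\,(1+|S_t|/\rho)\,|z|\le Ch|z|.$$
So a solution with $|z|=1/4$ at the midpoint keeps $0<|z|<1/2$ throughout $(a,b)$. It is a second integral curve with the same ends as the arc, and it meets the arc nowhere else.

We now iterate. At stage $k$ we have a function $u_k$ and a finite graph $\Gamma_k$. The edges are integral curves of $\nabla u_k$, and $u_k$ is smooth away from the vertices. Each edge has a compact *sleeve* of diameter less than $2^{-k}$, whose interior contains the edge minus its ends. Sleeves of distinct edges meet only at common vertices. We begin with $u_0=e\cdot x$, a subdivision $\Gamma_0$ of $L$ into edges shorter than $\varepsilon$, and sleeves contained in $U$.

To pass to the next stage, insert a loop on an interior subarc of each edge, with $S$ supported in the interior of its sleeve. Choose $h$ so small that the changes in the two norms of the statement add up, over all stages, to at most $\varepsilon$. Subdivide the resulting edges finely. As the sleeve of a new edge $E$, take the points $x$ of the old sleeve for which $\operatorname{dist}(x,E)$ is at most $2^{-k-3}$ and at most half the distance from $x$ to the other edges.

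Let $u=\lim u_k$, and let $\Sigma$ be the closure of $\bigcup\Gamma_k$. The first property is clear. The second follows from Ascoli's theorem, because $\nabla u=\nabla u_k$ on $\Gamma_k$.

For each $k$, the set $\Sigma$ is covered by the sleeves of stage $k$. A connected subset of $\Sigma$ containing no vertex lies in a single sleeve. Hence, for large $k$, a given arc in $\Sigma$ contains two vertices, and two consecutive ones are the ends $p,q$ of an edge. This edge carries infinitely many loops with disjoint bases, and each loop may be taken or not. We obtain continuum many integral curves in $\Sigma$ joining $p$ and $q$. For the index $|\nabla u|$ each of them takes time $|u(q)-u(p)|$, and no curve takes less. □

**Lemma 3.** *Let $|\nabla u|\ge1/2$ and $\|\nabla u\|_{C^{0,3/4}}\le M$. Let the graph of $g:[a,b]\to\mathbb R^d$, with $|g'|\le1$, be an integral curve of $\nabla u$, where $b-a\ge2\delta^{1/4}$ and $0<\delta\le1$. Assume that*
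$$n\le|\nabla u|+M|y-g(s)|^{3/2}\quad\text{in the tube }\{a\le s\le b,\ |y-g(s)|\le M\delta\}.$$
*Let $\gamma$ join the two ends of the tube and take no more time than any curve in the tube with the same endpoints. Then $\int_\gamma(n-|\nabla u|)\,|dx|\le C(M)\,\delta^{7/4}$.*

*Proof.* Compare $\gamma$ with the graph of $g+z$, where $z$ is affine on the two end intervals of length $\delta^{1/4}$ and vanishes between them. On the end intervals, the unit tangent $\xi$ makes an angle $O(\delta^{3/4})$ with $\nabla u$, so $n-\nabla u\cdot\xi\le C\delta^{3/2}$. Between them, $n-\nabla u\cdot\xi\le0$. Thus $T_n(\gamma)$ exceeds the increment of $u$ by at most $C\delta^{7/4}$. That increment is at most $\int_\gamma|\nabla u|\,|dx|$. □

The next lemma builds a trap that survives later perturbations.

**Lemma 4.** *Let $\alpha<1/2$. There is $m$ such that, for every $\eta>0$, there are an index $n^*\in C^{1,1/2}$, a compact set $\Sigma^*$ and $\varepsilon>0$ with the following properties. The set $\Sigma^*$ and the support of $n^*-1$ lie in the interior of $Z$, $\|n^*-1\|_{C^{1,\alpha}}<\eta$, and $\Sigma^*$ is branched for $n^*$. Moreover, if*
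$$\|\tilde n-n^*\|_{C^1(Z)}\le\varepsilon,\qquad|\tilde n-n^*|\le\varepsilon\operatorname{dist}(\cdot,\Sigma^*)^{3/2}\ \text{ in }Z,\tag{4}$$
*then every crossing for $\tilde n$ has a subarc in $\Sigma^*$.*

*Proof.* Apply Lemma 1 with $A=72d$, taking the $\ell_i$ distinct, and put $\lambda=w^{5d}$. The graphs of the $\ell_i$ meet one another at no more than $Cw^{-4d}$ abscissae. So, for small $w$, there is a closed interval $I\subset[-1/2,1/2]$ of length $3\lambda$ over which they are disjoint segments $L_i$. Let $I'$ be its middle third. Let $0\le\omega\le1$ be a cutoff supported in $I\times\{|y|<4\}$, equal to $1$ on $I'\times\{|y|\le3\}$, with $|\nabla^j\omega|\le C\lambda^{-j}$.

Apply Lemma 2 to each $L_i$, with $\varepsilon$ much smaller than their mutual distances, to get $u_i$ and $\Sigma_i$. Put $\Sigma_\varepsilon=\bigcup\Sigma_i$ and $D_\varepsilon=\operatorname{dist}(\cdot,\Sigma_\varepsilon)$. Let $\Delta_\varepsilon$ be the regularized distance [13, Ch. VI, §2]. It is comparable to $D_\varepsilon$, smooth off $\Sigma_\varepsilon$, and satisfies $|\nabla^j\Delta_\varepsilon|\le C_jD_\varepsilon^{1-j}$, with constants independent of the set. Define
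$$n_\varepsilon=1+V+\sum_i(|\nabla u_i|-1)+\lambda^2\omega\Delta_\varepsilon^{3/2}.$$
By (H), the last term is $O(\lambda^{1/2})$ in $C^{1,1/2}$. Thus $\|n_\varepsilon-1\|_{C^{1,\alpha}}<\eta$ once $w$, and then $\varepsilon$, are small. Since $n_\varepsilon=|\nabla u_i|$ on $\Sigma_i$, the set $\Sigma_\varepsilon$ is branched for $n_\varepsilon$.

Fix a small $w$. We claim that $n^*=n_\varepsilon$ and $\Sigma^*=\Sigma_\varepsilon$ work for some small $\varepsilon$. If not, there are, along a sequence $\varepsilon\to0$, indices $\tilde n_\varepsilon$ satisfying (4) and crossings $\gamma_\varepsilon$ for them with no subarc in $\Sigma_\varepsilon$. Along a subsequence, $\tilde n_\varepsilon\to1+V+P$ uniformly, where $P$ is comparable to $\lambda^2\omega D^{3/2}$ and $D=\operatorname{dist}(\cdot,\bigcup L_i)$. We may also assume that $\gamma_\varepsilon$ converges uniformly to a Lipschitz graph $\gamma$, which is a crossing for $1+V+P$.

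**(a)** *The curve $\gamma$ contains a piece of some $L_i$ lying over $I'$.* Let $\gamma_0$ be a crossing for $1+V$ with the same ends as $\gamma$. The minimality of both curves and Lemma 1 give
$$\int_\gamma P\le\int_{\gamma_0}P\le C\lambda^3w^{3A/2}.$$
Hence $D\le\delta_0:=Cw^A$ along $\gamma$ on at least half of $I'$.

For $\delta\le\delta_0$, let $a_i$ and $b_i$ be the first and last abscissae in $I'$ at which $\gamma$ is within $\delta$ of $L_i$, if there are any. Either $b_i-a_i<2\delta^{1/4}$, or Lemma 3, with $u$ linear, gives $\lambda^2\int_{a_i}^{b_i}D^{3/2}ds\le C\delta^{7/4}$. In both cases the part of $[a_i,b_i]$ where $D>\delta/2$ has measure at most $C\lambda^{-2}\delta^{1/4}$. Summing over $i$ and over $\delta=2^{-k}\delta_0$, we get
$$|\{s\in I':0<D\le\delta_0\}|\le Cw^{-2d}\lambda^{-2}w^{A/4}=Cw^{6d}<\lambda/2.$$
So $D=0$ on a set of positive measure, and $\gamma$ meets some $L_i$ at two abscissae $a<b$ of $I'$. Over $[a,b]$ the index is at least $1$, with equality on $L_i$. Therefore $\gamma$ coincides with $L_i$ there.

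**(b)** *For small $\varepsilon$, the curve $\gamma_\varepsilon$ has a subarc in $\Sigma_i$.* Consider a thin tube around $L_i$ over $[a,b]$, independent of $\varepsilon$. For small $\varepsilon$ it contains this part of $\gamma_\varepsilon$, and in it
$$D_\varepsilon=\operatorname{dist}(\cdot,\Sigma_i),\qquad C^{-1}\lambda^2D_\varepsilon^{3/2}\le\tilde n_\varepsilon-|\nabla u_i|\le CD_\varepsilon^{3/2}.$$
Suppose that $\delta$ is small and that $D_\varepsilon\le\delta$ on $\gamma_\varepsilon$ at abscissae $a'$ and $b'$ lying in the first and last quarters of $[a,b]$. Take integral curves in $\Sigma_i$ passing within $\delta$ of these two points. They have a common point over the middle half of $[a,b]$, so they can be joined into one integral curve. Lemma 3 gives
$$\lambda^2\int_{a'}^{b'}D_\varepsilon^{3/2}\,ds\le C\delta^{7/4}.\tag{5}$$
We can therefore move $a'$ and $b'$ inwards by at most $C\lambda^{-2}\delta^{1/4}$ and reach points where $D_\varepsilon\le\delta/2$.

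Start from $a'=a$ and $b'=b$, with $\delta$ so small that the sum of all successive displacements is less than $(b-a)/4$. This start is possible when $\varepsilon$ is small. By (5), $D_\varepsilon$ vanishes along $\gamma_\varepsilon$ over the middle half of $[a,b]$. This is the required contradiction. □

To place the traps we use a theorem of Solomon and Weiss [12, Theorem 1.3]: *there is a set $Y\subset\mathbb R^N$, whose points are at mutual distances bounded below, such that for every $\delta>0$ every sufficiently long segment passes within $\delta$ of $Y$.* Dilations preserve this property.

**Lemma 5.** *Let $n\in C^{1,1/2}$ be an index, let $K$ be a compact subset of an open set $\Omega$, and let $\alpha<1/2$ and $\ell,\eta>0$. There are an index $\hat n\in C^{1,1/2}$, a set $\Sigma\subset\Omega$ and $\varepsilon>0$ such that:*

* *$\hat n-n$ is supported in $\Omega$, and $\|\hat n-n\|_{C^{1,\alpha}}<\eta$;*
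* *$\Sigma$ is a finite union of disjoint compact sets of diameter less than $\ell$, each branched for $\hat n$;*
* *if $\|\tilde n-\hat n\|_{C^1}\le\varepsilon$ and $|\tilde n-\hat n|\le\varepsilon\operatorname{dist}(\cdot,\Sigma)^{3/2}$, then every ray for $\tilde n$ that lies in $K$ and has diameter at least $\ell$ has a subarc in $\Sigma$.*

*Proof.* After a local mollification, which is small in $C^{1,\alpha}$, we may assume that $n$ is smooth near $K$. Let $m$ be given by Lemma 4, and let $e$ be the unit vector of the $s$-axis.

Choose a $1/(20m)$-dense set of unit vectors $e_1,\dots,e_J$. Dilate $Y$ so that its points are at least $14mJ$ apart. To each point of $Y+7mje$, $1\le j\le J$, attach a rotation taking $e$ to $e_j$. We obtain points $p_\nu$, at least $7m$ apart, with rotations $R_\nu$. There is a length $L$ such that every segment of length $L$ passes within $1/5$ of both points $p_\nu\pm2mR_\nu e$, for some $\nu$. Indeed, choose $e_j$ close to the direction of the segment, and a point of $Y+7mje$ within $1/10$ of its middle third.

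Let $\varrho$ be small, and retain the finitely many points $x_\nu=\varrho p_\nu$ within distance $\varrho$ of $K$. With $b=\nabla n(x_\nu)/(2n(x_\nu))$, consider the Möbius map
$$\Psi_\nu(x_\nu+\xi)=\frac{\xi-|\xi|^2b}{1-2b\cdot\xi+|b|^2|\xi|^2}.$$
Its conformal factor is the reciprocal of the denominator. Let $\mu_\nu$ be $n(x_\nu)$ times this factor. Then $\mu_\nu$ and $n$ agree to first order at $x_\nu$. Using cutoffs supported in the disjoint balls $B(x_\nu,3m\varrho)$, replace $n$ by $\mu_\nu$ on $B(x_\nu,2m\varrho)$. This changes $n$ by $O(\varrho^{1-\alpha})$ in $C^{1,\alpha}$.

Put $\Theta_\nu=\varrho^{-1}R_\nu^{-1}\Psi_\nu$. Then $\Theta_\nu(x_\nu+\varrho\xi)=R_\nu^{-1}\xi+O(\varrho)$ for $|\xi|\le3m$, and $\Theta_\nu^{-1}(Z)\subset B(x_\nu,2m\varrho)$. On $\Theta_\nu^{-1}(Z)$, multiply the index by $n^*\circ\Theta_\nu$. Here $n^*$ comes from Lemma 4 and is chosen, after $\varrho$, so close to $1$ that the total change is less than $\eta$. This defines $\hat n$. Let $\Sigma=\bigcup\Theta_\nu^{-1}(\Sigma^*)$.

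Up to a constant factor, $\Theta_\nu$ transforms the time for $\tilde n$ into the time for $(\tilde n/\mu_\nu)\circ\Theta_\nu^{-1}$. This index equals $n^*$ when $\tilde n=\hat n$, and it satisfies (4) when $\varepsilon$ is small enough. In particular, the first two properties hold.

The curvature of the rays for $\tilde n$ is bounded independently of $\varrho$. So a ray as in the statement has a subarc within $O(\varrho^2)$ of a segment of length $L\varrho$. For some $\nu$, the image under $\Theta_\nu$ of a part of this subarc runs from $s<-m$ to $s>m$ inside $\{|y|\le1/4\}$. It contains a crossing, and Lemma 4 applies. □

*Proof of Theorem 1.* **(a)** Take $\alpha\le\alpha_k\uparrow1/2$. We construct $n_k$, $\Sigma_k$ and $\varepsilon_k$ inductively. The set $S_k=\bigcup_{j<k}\Sigma_j$ is a finite union of disjoint compact *pieces*. Choose $\ell_k<1/k$ smaller than one tenth of the distance between any two of them. Apply Lemma 5 to $n_{k-1}$, with $\alpha_k$, $\ell_k$ and
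$$K_k=\{|x|\le k,\ \operatorname{dist}(x,S_k)\ge\ell_k\},\qquad\Omega_k=\{\operatorname{dist}(x,S_k)>\ell_k/2\}.$$
Take the perturbation so small that
$$\|n_k-n_{k-1}\|_{C^1}\le2^{-k}\varepsilon_j(\ell_k/2)^{3/2}\qquad(j<k),$$
and so small in $C^{1,\alpha_k}$ that $n=\lim n_k$ is an index with the regularity and the closeness to $n_0$ required.

For every $j$ we then have $\|n-n_j\|_{C^1}\le\varepsilon_j$ and $|n-n_j|\le\varepsilon_j\operatorname{dist}(\cdot,\Sigma_j)^{3/2}$. So every piece is branched for $n$, and the last assertion of Lemma 5 holds for $n$ at every stage.

**(b)** Let $\gamma$ be a ray for $n$. It suffices to show that $\gamma$ has a subarc in some piece. Consider those $k$ for which $\gamma\subset B(0,k)$ and $\operatorname{diam}\gamma>8\ell_k$. If, for one of them, $\gamma$ has a point at distance at least $2\ell_k$ from $S_k$, then it has a subarc of diameter at least $\ell_k$ in $K_k$. This subarc in turn has a subarc in $\Sigma_k$.

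Otherwise, for every large $k$, the connected set $\gamma$ lies within $2\ell_k$ of a single piece, whose diameter is at least $\frac12\operatorname{diam}\gamma$. Only finitely many pieces are that large. One of them therefore occurs for infinitely many $k$, and it contains $\gamma$. □

For Theorem 2 we need one more lemma, a Bessel inequality for curves whose *differences* are almost affine.

**Lemma 6.** *Let $\varepsilon>0$ and $S\ge1$. There are $\varepsilon_0>0$ and $C$ with the following property. Let $0<w\le r\le1$, and let $q=(y,v)$ range over an $r$-separated subset of $[-S,S]^{2d}$. Let $\gamma_q\in C^1([0,1],\mathbb R^d)$ satisfy*
$$\gamma_q(0)=y,\qquad|\gamma_{\bar q}'-\gamma_q'-(\bar v-v)|\le\varepsilon_0|\bar q-q|,\tag{6}$$
*and let $\|z_q\|_{H^1(0,1)}\le10r$. Let $J\subset[0,1]$ be an interval, and let $g\in L^2(J\times\mathbb R^d)$ have its Fourier transform in $y$ supported in $\{1/2\le w|\xi|\le2\}$. Then*
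$$\sum_q\Big|\int_Jg(s,\gamma_q+z_q)\,ds\Big|^2\le Cw^{-d-\varepsilon}r^{1-d}\|g\|^2_{L^2(J\times\mathbb R^d)}.$$

*Proof.* Let $R$ be a large integer, to be chosen, and put $\varepsilon_0=1/R$. We use duality and a finite smooth partition of the annulus. It is then enough to bound $\|\sum g_q\|^2_{L^2(J\times\mathbb R^d)}$ by $Cw^{-d-\varepsilon}r^{1-d}$, where
$$g_q=a_qw^{-d}K\big((y-\gamma_q-z_q)/w\big),\qquad\sum|a_q|^2=1.$$
Here $K$ is a fixed Schwartz function whose Fourier transform is supported in a ball $B(\xi_0,1/R)$ with $1/2\le|\xi_0|\le2$.

Divide the parameter space into nested cubes $Q$ of sides $\rho=R^krw^{-\varepsilon}$, $k\ge0$. In each nonempty cube choose one of the points $q$, and denote its curve and its component $v$ by $\gamma_Q$ and $v_Q$. Put $g_Q=\sum_{q\in Q}g_q$ and $D_Q=\partial_s+\gamma_Q'\cdot\partial_y$. With norms taken in $L^2(\mathbb R^d)$, define a measure on $\bar J$ by
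$$e_Q=\Big(\|g_Q(s)\|^2+\frac{w^2}{\rho^2}\|D_Qg_Q(s)\|^2\Big)ds+\frac w\rho\|g_Q(s)\|^2\,\delta_{\partial J}.$$
Let $E(Q)$ be its total mass. The smallest cubes contain $O(w^{-2d\varepsilon})$ points, so for them
$$E(Q)\le Cw^{-d-2d\varepsilon}\sum_{q\in Q}|a_q|^2.$$

Since $\rho\ge w^{1-\varepsilon}$, the parts of $g_Q$, $\partial_yg_Q$ and $D_Qg_Q$ outside the tube $|y-\gamma_Q|\le C\rho$ are smaller in norm than any power of $w$. The number of cubes, and the product of all factors below, are bounded by a fixed power of $1/w$. We may therefore omit these tails.

We claim that, with $C$ independent of $R$,
$$E(Q)\le CR^{d-1}\log R\,\sum_iE(Q_i),\tag{7}$$
where the $Q_i$ are the subcubes of $Q$ of side $\rho'=\rho/R$. We abbreviate the subscript $Q_i$ to $i$.

Write $i\sim_sj$ if the tubes of $Q_i$ and $Q_j$ meet at abscissa $s$. By (6), this implies $|y_i-y_j+s(v_i-v_j)|\le C\rho'$. Given $i$ and $s$, there are thus $O(1)$ such $j$ for each cube of side $\rho'$ in the variable $v$. Hence there are $O(R^d)$ of them in all. Also, $O(R^{d-1})$ of them have a given integer part of
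$$k_{ij}=|\xi_0\cdot(v_i-v_j)|/\rho'\le CR.$$

By (6) and the Fourier support of $K$,
$$(\gamma_i'-\gamma_j')\cdot\partial_yg_i=\sqrt{-1}\,w^{-1}\xi_0\cdot(v_i-v_j)\,g_i+h_{ij},\qquad\|h_{ij}(s)\|\le C\frac{\rho'}w\|g_i(s)\|.\tag{8}$$
Insert this into the identity
$$\frac d{ds}\langle g_i,g_j\rangle=\langle D_ig_i,g_j\rangle+\langle g_i,D_jg_j\rangle-\langle(\gamma_i'-\gamma_j')\cdot\partial_yg_i,g_j\rangle$$
and integrate over $J$. We get
$$(1+k_{ij})\Big|\int_J\langle g_i,g_j\rangle\,ds\Big|\le C(e_i+e_j)\big(\{s:i\sim_sj\}\big).$$
Summing over $i$ and $j$, we find that for any $|c_i|\le1$
$$\int_J\Big\|\sum c_ig_i\Big\|^2ds\le CR^{d-1}\log R\,\sum E(Q_i).\tag{9}$$

This bounds the first term of $E(Q)$. For the second, write $D_Qg_Q=\sum_i\big(D_ig_i+(\gamma_Q'-\gamma_i')\cdot\partial_yg_i\big)$ and expand as in (8). After multiplication by $w/\rho$, the main terms have bounded constant coefficients, so (9) covers them. The other terms overlap at most $CR^d$ times, and contribute at most $CR^{d-2}\sum E(Q_i)$. In the same way, the boundary term is at most $CR^{d-1}\sum E(Q_i)$. This proves (7).

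Choose $R$ so that $C\log R\le R^\varepsilon$, and iterate (7) until one cube contains all the points. We get $\|\sum g_q\|^2\le Cr^{1-d-\varepsilon}w^{-d-2d\varepsilon}$. Since $r\ge w$, it remains to rename $\varepsilon$. □

*Proof of Theorem 2.* **(a)** *Reduction.* As $\varrho\to0$, the index $n(x_0+\varrho x)/n(x_0)$ tends to $1$ in $C^{1,\alpha}$ on bounded sets. Rays between points of a bounded set stay in a bounded set, so we may cut off this index far away. The pairs joined by several rays form an $F_\sigma$ set. By Fubini's theorem and dominated convergence, we may fix the two abscissae, and then rescale them to $0$ and $1$.

It is thus enough to prove the following. Let $n=1+f$, with $f$ supported in a fixed ball and $\|f\|_{C^{1,\alpha}}\le\eta$. Then the set of $(y,v)\in[-S+1,S-1]^{2d}$ for which $(0,y)$ and $(1,y+v)$ are joined by several rays has measure $O(\eta^2)$.

From now on $w,r,\rho$ are dyadic numbers. Let $f=\sum_{w\le1}f_w$ be a Littlewood–Paley decomposition in $y$. For $w<1$, the frequencies of $f_w$ lie in $\{1/2\le w|\xi|\le2\}$. For $j\le2$, the function $w^j\partial_y^jf_w$ is $O(\eta w^{1+\alpha})$ both in $L^\infty$ and in $L^2$.

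Put $n^r=1+\sum_{w\ge r}f_w$, so that $n^2=1$. For $q=(y,v)\in[-S,S]^{2d}$, let $\gamma_q^r$ solve on $[0,1]$ the Euler system
$$p=n^r\nabla\Phi(\gamma'),\qquad p'=\partial_yn^r\,\Phi(\gamma'),\qquad\gamma(0)=y,\quad p(0)=\nabla\Phi(v).$$
For small $\eta$ we have $|\gamma'-v|+|\gamma''|\le C\eta$.

We shall fix small constants $\delta,\theta>0$, and take $\eta\ll\theta$. Say that $q$ is *$r$-good* if
$$\Big|\int_Jw^j\partial_y^jf_w(s,\gamma_q^{2\rho}+z)\,ds\Big|\le\theta\rho^2w^\delta\tag{10}$$
whenever $r\le\rho\le1$, $w\le\rho$, $j\le2$, $\|z\|_{H^1}\le10\rho$, and $J\subset[0,1]$ is a dyadic interval of length at least $w$. Every $q$ is $2$-good.

An interval $[0,b]$ is a union of $O(\log(2/w))$ such intervals and a remainder shorter than $w$. Hence (10) and an integration by parts give, for any weight $a$,
$$\Big|\int_0^b\partial_y^jf_w(s,\gamma_q^{2\rho}+z)\,a\,ds\Big|\le C\theta\rho^2w^{\delta/2-j}\|a\|_{W^{1,1}}.\tag{11}$$

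**(b)** *Stability.* We claim that if $q$ is $r$-good, $r\le1$, and $|\bar q-q|\le r$, then
$$\big|(\gamma_{\bar q}^r-\gamma_q^{2r})'-(\bar v-v)\big|\le C\theta r.\tag{12}$$
We argue by induction on the scale. The claim at the larger scales, with $\bar q=q$, gives $\|\gamma_q^{2w}-\gamma_q^{2r}\|_{H^1}\le w$ for $w\ge2r$, if $\theta$ is small. This is all we use from the induction, so the constant in (12) does not grow.

Put $\gamma=\gamma_q^{2r}$, $\bar\gamma=\gamma_{\bar q}^r$ and $z=\bar\gamma-\gamma$. Work on the largest interval $[0,b]$ on which $|z'|\le2r$, extending $z$ by a constant beyond $b$. The momenta satisfy
$$(\bar p-p)'=\sum_{w\ge2r}\int_0^1\partial_y^2f_w(s,\gamma+\tau z)\,z\,\Phi(\bar\gamma')\,d\tau+\partial_yf_r(s,\bar\gamma)\,\Phi(\bar\gamma')+O(\eta r).$$
Apply (11) with $\rho=w$ to the terms of the sum, and with $\rho=w=r$ to the next term. We find $\bar p-p=\nabla\Phi(\bar v)-\nabla\Phi(v)+O(\theta r)$.

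The two indices, evaluated along their curves, are $1+O(\eta)$ and differ by $O(\eta r)$. Inverting $\nabla\Phi$ therefore gives $z'=\bar v-v+O(\theta r)$. For small $\theta$ this forces $b=1$, and (12) follows.

As a consequence, if $q$ and $\bar q$ are $2r$-good and $|\bar q-q|\ge r$, then $\gamma_q^{2r}$ and $\gamma_{\bar q}^{2r}$ satisfy (6) with $C\theta$ in place of $\varepsilon_0$. This is immediate if $|\bar q-q|\ge1/2$. Otherwise, use (12) at the least dyadic scale $\rho\ge2|\bar q-q|$. Then use it at the scales between $2r$ and $\rho$ for each point separately.

**(c)** *Most points are good at every scale.* Let $B_{r,w}$ be the set of $2r$-good points at which (10) fails for $\rho=r$ and this $w$. It is empty if $w=1$. By the $L^\infty$ bound on $f_w$, it is also empty unless $r^2\le w^{1+\alpha-\delta}$.

Take a maximal $r$-separated subset of $B_{r,w}$, and choose for each of its points a violation of (10). Group the points according to $J$, $j$ and the component of $\partial_y^jf_w$ involved. By (b), Lemma 6 applies to each group when $C\theta\le\varepsilon_0$. Summing over $J$ costs a factor $C\log(2/w)$. The balls of radius $r$ about the chosen points cover $B_{r,w}$, so its outer measure is at most
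$$Cr^{2d}\,\frac{w^{-d-2\varepsilon}\,r^{1-d}\,\eta^2w^{2+2\alpha}}{\theta^2r^4w^{2\delta}}=C\frac{\eta^2}{\theta^2}\,r^{d-3}\,w^{2+2\alpha-d-2\varepsilon-2\delta}.$$

If $d\le3$, use $r\ge w$. Up to terms $O(\varepsilon+\delta)$, the resulting exponent of $w$ is $2\alpha-1$. If $d>3$, use $r^2\le w^{1+\alpha-\delta}$. The exponent is then $(1+\alpha)N/2-d$, up to such terms. In both cases it is positive by hypothesis.

Fix $\varepsilon$ and $\delta$ small, then $\theta$, and sum over $w\le r\le1$. The set $\mathcal G$ of points that are good at every scale has a complement in $[-S,S]^{2d}$ of outer measure $O(\eta^2)$.

**(d)** *Good curves are unique rays.* For $q\in\mathcal G$, (12) shows that $\gamma_q^r$ converges in $C^1$ to a curve $\gamma_q$, with $\|\gamma_q-\gamma_q^{2r}\|_{C^1}\le C\theta r$. Any ray with the same ends as $\gamma_q$ is almost straight. It is therefore the graph of $\gamma_q+z$, where $z(0)=z(1)=0$ and $|z'|\le1$. Suppose $z\ne0$, and choose $r$ with $r/2<\|z'\|_2\le r$. Put $\gamma=\gamma_q^{2r}$, and let $\zeta$ be either $\gamma_q-\gamma$ or $\gamma_q+z-\gamma$.

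Consider first the frequencies with $w\le r$. Replacing $\Phi(\gamma'+\zeta')$ by $\Phi(\gamma')$ in their contribution to $T_n(\gamma+\zeta)$ costs $O(\eta r^{2+\alpha})$. By (11) with $\rho=r$ and $j=0$, their total contribution is then $O(\theta r^2)$.

For the remaining part $T_{n^{2r}}$, expand to second order at its extremal $\gamma$. The first order terms for the two choices of $\zeta$ coincide, because $z$ vanishes at the ends. The second variation at $\gamma+\tau\zeta$ consists of three terms:

* The term with $n^{2r}\,\nabla^2\Phi$ is comparable to $\|\zeta'\|_2^2$.
* The mixed term is $O(\eta r^2)$.
* The term $\int\partial_y^2n^{2r}[\zeta,\zeta]\,\Phi(\gamma'+\tau\zeta')$ is $O(\theta r^2)$. Indeed, replacing the last factor by $\Phi(\gamma')$ costs $O(\eta r^{\alpha-1}r^3)$. Then (11) applies to each $w\ge2r$, with $\rho=w$ and a weight of norm $O(r^2)$.

For small $\theta$ it follows that
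$$T_n(\gamma_q+z)-T_n(\gamma_q)\ge C^{-1}r^2-C\theta r^2>0,$$
a contradiction. Thus $\gamma_q$ is the only ray between its ends.

**(e)** *The endpoints.* Write $\gamma_q(1)=y+v+b(q)$ for $q\in\mathcal G$. Then $|b|\le C\eta$ and, by (b), the map $b$ is $C\theta$-Lipschitz. Extend it to $\mathbb R^{2d}$ with bounds of the same form. The map $q\mapsto q+(0,b(q))$ is then a bi-Lipschitz homeomorphism that moves points by at most $C\eta$. By (d), every exceptional point of (a) is the image of a point of $[-S,S]^{2d}\setminus\mathcal G$. By (c), these images have outer measure $O(\eta^2)$. □

In dimensions two, three and four, then, a medium with no unique ray exists below $C^{1,1/2}$ and does not exist above it. We have not decided the endpoint $\alpha=1/2$, nor the range $1/2\le\alpha\le1-2/N$ when $N\ge5$.
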